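\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\af}{\mathfrak{a}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\ann}{ann}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\GL}{GL}
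\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{The asymptotic number of equivalence classes\\ of linear codes over rings: the reach of the field formula}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over $\F_q$, the number of monomial equivalence classes of linear codes of length $n$ is asymptotic to a theta constant times $q^{n^2/4}/(n!(q-1)^{n-1})$. We study how far this extends to a fixed finite commutative ring $R$. The leading term $|R|^{n^2/4}$ survives exactly when $R$ is Frobenius and each of its ideals is generated by two elements. For every other ring we prove a lower bound that is larger by a factor $2^{n^2/16-O(n\log n)}$. For all rings of the first kind we find the exact asymptotic number of classes, and for the local ones the limit distribution of the code size. Unless $R$ is a principal ideal ring, this number exceeds the usual main term of the Burnside Lemma by an exponential factor. Over the local non-principal rings of this kind, such as $\Z_4[u]/(u^2)$, almost every code has only scalar automorphisms, but almost no equivalence class does.
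\end{abstract}

\section{Introduction}

Linear codes are classified up to monomial equivalence, both over fields and over rings, and the number of classes tells us how large such a classification must be. Let $S_R(n)$ be the number of linear codes of length $n$ over $R$, and let $\Num^R_n$ be the number of their classes. For $R=\F_q$ we have
\begin{equation}\label{eq:hou}
\Num^R_n\sim\frac{S_R(n)}{n!\,|R^*|^{n-1}}
\end{equation}
by a theorem of Hou~\cite{hou}. Di Giusto and Ravagnani~\cite{dgr} refined this by dimension and made it explicit. They showed that $S_R(n)$ is asymptotic to $|R|^{n^2/4}$ times a constant given by a Jacobi theta value, and that the dimension of a random class follows the same discrete Gaussian law as the dimension of a random code.

All of these statements make sense over a finite commutative ring, and this paper examines their limits in that setting. The dividing line is the condition
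\begin{equation}
\text{$R$ is Frobenius, and every ideal of $R$ is generated by at most two elements.}\tag{$\dagger$}
\end{equation}
It holds for principal ideal rings, and also for alphabets such as $\Z_4[u]/(u^2)$ and $\F_q[u,v]/(u^2,v^s)$. If $(\dagger)$ fails, then Theorem~\ref{thm:lower} gives
\[
\Num^R_n\geq |R|^{n^2/4}\,2^{\,n^2/16-O(n\log n)} .
\]
If $(\dagger)$ holds, then Theorem~\ref{thm:main} determines $\Num_n^R$ asymptotically. For a local ring with residue field $\F_q$ that satisfies $(\dagger)$, there is an integer $\kappa\geq0$, which vanishes exactly for chain rings, such that
\[
S_R(n)=\Theta\big(n^{\kappa}|R|^{n^2/4}\big),\qquad
\Num^R_n\sim d_n\,q^{3\kappa(n-1)}\,\frac{|R|^{n^2/4}}{n!\,|R^*|^{n-1}} .
\]
Here $d_n>0$ is an explicit product of theta-type series and depends only on the parity of $n$. Thus the number of codes gains a polynomial factor over the field formula, while the number of classes gains an exponential one. The reason is that almost all classes come from a fraction $\Theta(n^{-\kappa})$ of the codes. We also deduce that a Frobenius ring satisfies~\eqref{eq:hou} if and only if it is a principal ideal ring (Corollary~\ref{cor:hou}). Example~\ref{ex:16} shows that, already over rings of order $16$, the size of a code has different limit laws among codes and among classes.

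We briefly describe the earlier work. The binary case of~\eqref{eq:hou} goes back to Wild~\cite{wild}, and theta constants for sums of $q$-binomials also appear in the work of Kousidis~\cite{kousidis}. Automorphism groups of random codes over fields were studied by Lefmann, Phelps and R\"odl~\cite{lpr}, and recently by Li, Wang and Zhou~\cite{lwz}. Over chain rings, Byrne, Horlemann, Khathuria and Weger~\cite{bhkw} give the asymptotic number of codes of a given size, without identifying equivalent codes. Our treatment of $(\dagger)$ uses the chain of overrings of a double point, which is classical since Bass~\cite{bass}. The idea of counting lattices through their span over an overring is used by Huang and Jiang~\cite{hj}, who count sublattices of given index over the curves $y^2=x^s$. In our problem the lattices must also contain a prescribed sublattice, and they are counted up to equivalence.

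\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation and states the problem. Section~\ref{sec:aut} computes the average number of automorphisms of a code along its $\GL_n(R)$-orbit. Section~\ref{sec:S} finds the order of $S_R(n)$ under $(\dagger)$ and proves the lower bound for all other rings. Section~\ref{sec:N} combines these results to count equivalence classes.

\section{Preliminaries and problem statement}\label{sec:prelim}

All rings are commutative with identity. The alphabet $R$ is a fixed nonzero finite ring with unit group $R^*$. The zero ring occurs as an auxiliary principal ideal ring, with one code of each length. Asymptotics are for $n\to\infty$, and implied constants may depend on $R$.

\begin{definition}
A \textbf{code} of length $n$ is a submodule $\code\subseteq R^n$. Its \textbf{dual} $\code^\perp$ is taken with respect to the standard inner product, and its \textbf{relative size} is $\rho(\code)=|\code|/|R|^{n/2}$. The \textbf{monomial group} $\M_n$ consists of the maps $e_i\mapsto d_ie_{\sigma(i)}$, with $\sigma$ a permutation and $d_i\in R^*$. Its orbits on codes are the \textbf{equivalence classes}, and $\Aut(\code)$ is the stabilizer of $\code$. A code is \textbf{rigid} if $\Aut(\code)$ consists of the scalars only.
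\end{definition}

The ring $R$ is a product of local rings, and a code over $R$ is a product of codes over the factors. Condition $(\dagger)$ holds for $R$ if and only if it holds for each factor. When $R$ is local, we write $\m$ for its maximal ideal, $\F_q=R/\m$ and $|R|=q^\ell$. A bar denotes reduction modulo $\m$, and the \textbf{rank} of a matrix means the rank of its reduction. We write $\len N$ and $\mu(N)$ for the composition length and the minimal number of generators of a module $N$. A \textbf{chain ring} is a finite local principal ideal ring; fields are included.

The ring $R$ is \textbf{Frobenius} if it is injective as a module over itself. In that case $|\Hom(N,R)|=|N|$ for every finite module $N$, and $|\code||\code^\perp|=|R|^n$ and $\code^{\perp\perp}=\code$ for every code; see~\cite{wood}. Finite principal ideal rings are Frobenius. A local ring is Frobenius if and only if $\ann(\m)$ has dimension one over $\F_q$. We then fix a generator $\zeta$ of $\ann(\m)$, and note that every nonzero code contains a nonzero vector of $\zeta R^n$.

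As in~\cite{dgr}, let $K_q(j)=\prod_{i=1}^j(1-q^{-i})$ and $K_q=\lim_{j}K_q(j)$. A uniformly random matrix over $\F_q$ has full rank with probability at least $K_q$, and
\[
q^{k(n-k)}\leq\binom nk_q=\frac{K_q(n)}{K_q(k)K_q(n-k)}\,q^{k(n-k)}\leq K_q^{-1}q^{k(n-k)} .
\]
We also use $\theta_3(w)=\sum_{x\in\Z}w^{x^2}$ and $\theta_2(w)=\sum_{x\in1/2+\Z}w^{x^2}$.

\begin{notation}
The number of codes of length $n$ is $S_R(n)$, and the number of their equivalence classes is $\Num_n^R$.
\end{notation}

The function $S_R(n)$ is nondecreasing in $n$ and multiplicative over products of rings. The graphs of linear maps $R^{\lfloor n/2\rfloor}\to R^{\lceil n/2\rceil}$ show that
\begin{equation}\label{eq:graphs}
S_R(n)\geq|R|^{\lfloor n^2/4\rfloor}.
\end{equation}
By the Burnside Lemma, an $\M_n$-invariant family $\mathcal F$ of codes satisfies
\begin{equation}\label{eq:burnside}
|\mathcal F/\M_n|=\frac1{n!\,|R^*|^n}\sum_{\code\in\mathcal F}|\Aut(\code)| .
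\end{equation}
So~\eqref{eq:hou} says that the mean of $|\Aut(\code)|$ over all codes tends to $|R^*|$.

\paragraph{Problem statement.}
We ask for which rings $\log\Num_n^R\sim\frac{n^2}4\log|R|$, as is the case for fields. For those rings we ask for the asymptotic value of $\Num^R_n$, and for the law of $\rho(\code)$ when the class of $\code$ is chosen uniformly.

\section{Equivalence classes and automorphisms}\label{sec:aut}

In this section $R$ is a local Frobenius ring. We fix an ideal $I$ and put
\[
J=\ann(I),\qquad Z=\ann(I^2).
\]
We assume that $I$ is \textbf{admissible}, meaning that $Z\neq R$ and $ZI=J$. For example, $I=R$ is admissible, with $J=Z=0$.

\begin{definition}
A code $\code$ is \textbf{confined} if $JR^n\subseteq\code\subseteq IR^n$, or equivalently if both $\code$ and $\code^\perp$ lie in $IR^n$. A sequence $c_1,\dots,c_k\in R^n$ is \textbf{spread} if, for every $j$ and every $r\in R$, the relation $rc_j\in Rc_1+\dots+Rc_{j-1}$ implies $r\in J$.
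\end{definition}

Every confined code is fixed by the group
\[
\Delta=\{u(1+\diag(z)):u\in R^*,\ z\in ZR^n\},\qquad|\Delta|=|R^*||Z|^{n-1}.
\]
We will show that $\Delta$ accounts for almost all automorphisms when $\code$ and $\code^\perp$ contain long spread sequences. We need two lemmata on random matrices.

\begin{lemma}\label{lem:columns}
Let $X_0,Y_0\in R^{n\times k}$ be matrices whose columns form spread sequences. Let $X,Y\in R^{m\times k}$ be random matrices whose $2m$ rows are independent and uniform in the row modules of $X_0$ and $Y_0$, respectively.
\begin{enumerate}
\item The law of a column of $X$ (or of $Y$), given the previous columns, is invariant under translation by $IR^m$.
\item If $k$ is large enough, $1\leq m\leq k$, and $D$ is an $m\times m$ diagonal matrix with no diagonal entry in $Z$, then $\Prob(Y^TDX=0)\leq q^{-mk/5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
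Let $c_1,\dots,c_k$ be the columns of $X_0$ and let $\alpha\in I$. Since the sequence is spread, there is a linear form on $Rc_1+\dots+Rc_j$ that sends $c_j$ to $\alpha$ and the earlier vectors to $0$. It extends to $R^n$, because $R$ is injective. Hence the row module contains a vector whose first $j$ entries are $0,\dots,0,\alpha$. Adding this vector to a row of $X$ preserves the law of $X$, which proves the first part.

For the second part, let $N_j$ be the module of all $x\in IR^m$ such that $Dx$ is orthogonal to the first $j$ columns of $Y$. By the first part,
\[
\Prob(Y^TDX=0\mid Y)\leq[IR^m:N_k]^{-k}.
\]
Suppose that $[IR^m:N_{j-1}]<q^{m/2}$. No diagonal entry of $D$ maps $I$ into $J$, so the image of $D(IR^m)$ in $(R/J)^m$ has at least $q^m$ elements. The image of $DN_{j-1}$ therefore has at least $q^{m/2}$ elements. By duality, the vectors of $IR^m=(JR^m)^\perp$ orthogonal to $DN_{j-1}$ form a subgroup of index at least $q^{m/2}$. Thus $N_j=N_{j-1}$ has conditional probability at most $q^{-m/2}$.

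If $[IR^m:N_k]<q^{m/2}$, then fewer than $m/2$ of the inclusions $N_0\supseteq\dots\supseteq N_k$ are strict. Summing over their possible positions gives
\[
\Prob(Y^TDX=0)\leq q^{-mk/2}+(k+1)^{m/2}q^{-(m/2)(k-m/2)}\leq q^{-mk/5}
\]
for large $k$.
\end{proof}

\begin{lemma}\label{lem:gram}
\begin{enumerate}
\item Let $U_0,V_0\in R^{n\times s}$ have rank $s$, and let $h$ be uniform in $\GL_n(R)$. Then the pair $(hU_0,h^{-T}V_0)$ takes each value with probability at most $K_q^{-2}|R|^{s^2-2ns}$.
\item Let $U,V$ be independent and uniform in $R^{p\times s}$, where $p\geq(\ell+1)s$. Then $V^TU$ takes each value with probability $O(|R|^{-s^2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $hU_0$ is uniform on a set of at least $K_q|R|^{ns}$ matrices. Condition on its value. After changing bases, we may assume that $U_0$ and $hU_0$ both consist of the first $s$ columns of the identity. The last $n-s$ rows of $h^{-T}$ are then uniform, subject to their last $n-s$ columns being invertible. This restriction has probability at least $K_q$, and without it the product of these rows with $V_0$ would be uniform in $R^{(n-s)\times s}$. The first part follows.

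By a union bound over row spaces, $V$ has rank $s-i$ with probability at most $K_q^{-1}q^{-i(p-s+i)}$. Given such a $V$, the columns of $V^TU$ are independent and uniform in a module with at least $|R|^{s-i}$ elements. Each value therefore has probability at most
\[
K_q^{-1}|R|^{-s^2}\sum_{i\geq0}q^{-i(p-s+i)+\ell si}\leq K_q^{-1}|R|^{-s^2}\sum_{i\geq0}q^{-i^2}.\qedhere
\]
\end{proof}

We also use a standard \textbf{restriction principle}, familiar from the analytic rank of tensors~\cite{lovett}. Let $\phi$ be a homomorphism of finite abelian groups. The probability that $\phi(x)$ takes a given value, for uniform $x$, is at most the probability that $\phi(x)=0$ for $x$ uniform in any chosen subgroup. Indeed, passing to a subgroup can only shrink the image. For a bilinear system the principle can be applied to each variable in turn.

\begin{proposition}\label{prop:aut}
Let $\varepsilon>0$. Suppose that $\code\subseteq R^n$ and $\code^\perp$ both contain spread sequences of length $\lfloor\varepsilon n\rfloor$, and let $h$ be uniform in $\GL_n(R)$. Then
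\[
\E\,|\Aut(h\code)|=|\Delta|\,\big(\chi+O(2^{-cn})\big),
\]
where $\chi=1$ if $\code$ is confined and $\chi=0$ otherwise. The constant $c>0$ and the implied constant depend only on $R$ and $\varepsilon$.
\end{proposition}

\begin{proof}
Put $\gamma=\min\{\varepsilon,1/(6|R|(\ell+1)^2)\}$, $k=\lfloor\gamma n\rfloor$ and $s=\ell k$. Let the columns of $X_0,Y_0\in R^{n\times k}$ be spread sequences in $\code$ and $\code^\perp$. A submodule of $R^k$ has length at most $s$, so row reduction gives $X_0=U_0A$ and $Y_0=V_0B$, where $U_0,V_0\in R^{n\times s}$ have rank $s$ and $A,B$ have the same row modules as $X_0,Y_0$. Put $G=V_0^TU_0$.

Let $U,V$ be independent and uniform in $R^{n\times s}$, and let $X=UA$ and $Y=VB$, with rows $X_i$ and $Y_i$. Since $(h\code)^\perp=h^{-T}\code^\perp$, the first part of Lemma~\ref{lem:gram} gives, for all $M\in\M_n$ and $u\in R$,
\begin{equation}\label{eq:reduce}
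\Prob\big(M\in\Aut(h\code)\big)\leq K_q^{-2}|R|^{s^2}\,\Prob\big(V^TU=G,\ Y^T(M-u)X=0\big).
\end{equation}

\emph{Matrices outside $\Delta$.} Let $Me_i=d_ie_{\sigma(i)}$ with $M\notin\Delta$. We choose a scalar $u$, an integer $w\geq1$, and disjoint index sets $\Lambda,\Omega$ with
\[
|\Lambda|=(\ell+1)s,\qquad|\Omega|=m:=\min\{\lceil w/3\rceil,k\},
\]
such that the sets $\{i,\sigma(i)\}$ for $i\in\Lambda\cup\Omega$ are pairwise disjoint. In any $\sigma$-invariant set, at least a third of the indices can be chosen with this disjointness property. There are two cases.
\begin{itemize}
\item If $\sigma$ moves more than $n/2$ indices, take $u=0$ and $w=n$, and choose $\Lambda$ and $\Omega$ among the moved indices.
\item Otherwise, some unit $u$ satisfies $Me_i=ue_i$ for at least $n/(2|R|)$ indices. Choose $\Lambda$ among them. Let $w$ count the indices with $\sigma(i)\neq i$ or $d_i-u\notin Z$, and choose $\Omega$ among these. We have $w\geq1$ because $M\notin\Delta$.
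\end{itemize}
By the restriction principle, in~\eqref{eq:reduce} we may replace $G$ by $0$, and set to zero the rows of $U$ outside $\Lambda\cup\Omega$ and the rows of $V$ outside $\Lambda\cup\sigma(\Omega)$. In both cases the second equation becomes
\[
\sum_{i\in\Omega}d_i'\,Y_{\sigma(i)}^TX_i=0,
\]
where $d_i'=d_i$ if $\sigma(i)\neq i$ and $d'_i=d_i-u$ otherwise. No $d_i'$ lies in $Z$, so this equation has probability at most $q^{-mk/5}$ by Lemma~\ref{lem:columns}. It does not involve the rows indexed by $\Lambda$. Given all other rows, the first equation has probability $O(|R|^{-s^2})$ by Lemma~\ref{lem:gram}. Hence $\Prob(M\in\Aut(h\code))=O(q^{-mk/5})$.

There are $O((n|R|)^w|Z|^n)$ matrices with a given $w$, and $m\geq\gamma w/2$ for large $n$. The matrices outside $\Delta$ therefore contribute
\[
O\Big(|Z|^n\sum_{w\geq1}\big(n|R|\,q^{-\gamma k/10}\big)^w\Big)=O(|\Delta|\,2^{-cn})
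\]
to the expectation.

\emph{Matrices in $\Delta$.} If $\code$ is confined, then so is $h\code$, and these matrices contribute $|\Delta|$. Suppose that $\code$ is not confined. A diagonal matrix preserves a code if and only if it preserves the dual, so we may assume $\code\not\subseteq IR^n$. Inequality~\eqref{eq:reduce} remains valid when $X_0$ is replaced by a single column in $\code\setminus IR^n$. The $X_i$ are then uniform in an ideal $I'\not\subseteq I$. Since $ZI'I=JI'\neq0$, we have $ZI'\not\subseteq J$.

Average~\eqref{eq:reduce} over $M=1+\diag(z)$ with $z\in ZR^n$, taking $u=1$. By the restriction principle we may suppose that $z$ is supported on the first $k$ indices. Applying Lemma~\ref{lem:gram} to the other $n-k$ rows, we obtain
\[
\Prob\big(1+\diag(z)\in\Aut(h\code)\big)=O\Big(\Prob\Big(\sum_{i\leq k}z_iX_iY_i=0\Big)\Big).
\]
The products $z_iX_i$ are independent, and each lies outside $J$ with probability at least $1/4$. If one of them does, the sum vanishes with probability at most $2^{-k}$, by the first part of Lemma~\ref{lem:columns} applied to $Y$. So $\Delta$ contributes $O(|\Delta|(3/4)^k)$.
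\end{proof}

\section{Asymptotics of $S_R(n)$}\label{sec:S}

To count codes by induction on the ring, we must keep track of their sizes. For $\lambda\in\Z$, let
\[
F^R_n(\lambda)=|R|^{-(n+\lambda)^2/4}\sum_{\code\subseteq R^n}|\code|^\lambda,
\]
so that $S_R(n)=F_n^R(0)\,|R|^{n^2/4}$.

\subsection{Principal ideal rings}

This case is known~\cite{bhkw}, and we record it in the form we need. Let $R$ be a chain ring with $\m=\pi R$. For $1\leq i\leq\ell$ put $k_i=\dim\{\bar v:\pi^{i-1}v\in\code\}$. Then $\dim\bar\code=k_1\leq\dots\leq k_\ell=\mu(\code)$ and $|\code|=q^{k_1+\dots+k_\ell}$. By~\cite[Proposition 3]{bhkw}, the number of codes with given $k_1,\dots,k_\ell$ is
\begin{equation}\label{eq:birkhoff}
\frac{K_q(n)}{K_q(k_1)K_q(k_2-k_1)\cdots K_q(n-k_\ell)}\;q^{\sum_ik_i(n-k_i)} .
\end{equation}
Define
\begin{equation}\label{eq:theta}
\vartheta_{q,\ell}(n)=\sum_{\substack{x_1\leq\dots\leq x_\ell\\x_i\in n/2+\Z}}\frac{q^{-x_1^2-\dots-x_\ell^2}}{K_q(x_2-x_1)\cdots K_q(x_\ell-x_{\ell-1})}.
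\end{equation}
This depends only on the parity of $n$. For $\ell=1$ it equals $\theta_3(1/q)$ or $\theta_2(1/q)$.

\begin{proposition}\label{prop:chain}
For a chain ring, $S_R(n)\sim K_q^{-1}\vartheta_{q,\ell}(n)|R|^{n^2/4}$. Along each parity of $n$, the vector $(k_i-n/2)_i$ of a uniform code converges in distribution to the law whose weights are proportional to the terms of~\eqref{eq:theta}. For a principal ideal ring, $F_n^R(\lambda)=O(1)$ uniformly in $n$ and $\lambda$.
\end{proposition}

\begin{proof}
The first two claims follow from~\eqref{eq:birkhoff} by dominated convergence, with $x_i=k_i-n/2$. For the last one, apply $k(n+\lambda-k)=(n+\lambda)^2/4-(k-(n+\lambda)/2)^2$ in each local factor.
\end{proof}

\subsection{Rings satisfying $(\dagger)$}

Let $R$ be a local Frobenius ring that is not a field. Put $a(\code)=\dim\bar\code$ and $b(\code)=a(\code^\perp)$. We call $\code$ \textbf{reduced} if $a(\code)=b(\code)=0$, that is, if $\zeta R^n\subseteq\code\subseteq\m R^n$. Let $H_n^R(\lambda)$ be the contribution of the reduced codes to $F_n^R(\lambda)$.

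\begin{lemma}\label{lem:split}
Let $n=a+t+b$. The codes with $a(\code)=a$ and $b(\code)=b$ contribute
\[
\frac{K_q(n)}{K_q(a)K_q(t)K_q(b)}\,H^R_t(\lambda+b-a)
\]
to $F_n^R(\lambda)$. The coefficient lies between $1$ and $K_q^{-3}$.
\end{lemma}

\begin{proof}
The space $\{\bar v:\zeta v\in\code\}$ is the orthogonal of the reduction of $\code^\perp$. It has dimension $a+t$ and contains $\bar\code$. The group $\GL_n(R)$ is transitive on flags of this shape, and their number is $q^{at+ab+tb}$ times the stated coefficient. We count the codes whose flag is the standard one, writing $R^n=R^a\times R^t\times R^b$.

Such a code meets $0\times0\times R^b$ trivially. Hence $\code'=\code\cap(0\times R^{t+b})$ is the graph of a linear map $\code_0\to R^b$ vanishing on $\zeta R^t$, for a reduced code $\code_0\subseteq R^t$. There are $(|\code_0|q^{-t})^b$ such maps, and their images lie in $\m R^b$ because $\zeta\code_0=0$. Next, $\code/\code'$ is the graph of a linear map $R^a\to\m R^{t+b}/\code'$, for which there are $((|R|/q)^{t+b}/|\code_0|)^a$ choices. Every choice gives a code with the standard flag, and $|\code|=|R|^a|\code_0|$.

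The sum of $|\code|^\lambda$ over all flags is therefore the stated coefficient times
\[
|R|^{a(n+\lambda-a)}\sum_{\code_0}|\code_0|^{\lambda+b-a}.
\]
Finally, $(n+\lambda)^2/4-a(n+\lambda-a)=(t+\lambda+b-a)^2/4$.
\end{proof}

We count reduced codes by passing to a smaller ring. The following notion makes this step repeatable.

\begin{definition}
Fix $q$. A \textbf{presentation} of $R$ is a triple $(T,y,g)$ with $R=T/gT$, where
\begin{itemize}
\item $T$ is a ring whose residue fields have at least $q$ elements;
\item $y$ is a non-zero-divisor in the Jacobson radical of $T$, with $|T/yT|=q^2$;
\item $g\in T$ divides a power of $y$.
\end{itemize}
A \textbf{lattice} is a $T$-module $L$ with $gT^n\subseteq L\subseteq T^n$. We identify it with the code $L/gT^n$.
\end{definition}

Computing $[T^n:yL]$ through $L$ and through $yT^n$ shows that every lattice satisfies
\begin{equation}\label{eq:2n}
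|L/yL|=q^{2n}.
\end{equation}

\begin{lemma}\label{lem:blowup}
Let $(T,y,g)$ be a presentation of a ring $R$ that is not a principal ideal ring. Then $T$ is local with residue field $\F_q$, and $R$ satisfies $(\dagger)$. If $\m_T$ is the maximal ideal of $T$, then $T_1=y^{-1}\m_T$ is a subring of $T[1/y]$ with $[T_1:T]=q$, and $\zeta R=gT_1/gT$. Moreover, with $g_1=g/y^2$, the triple $(T_1,y,g_1)$ is a presentation of a ring $R_1$ of order $|R|q^{-4}$.
\end{lemma}

\begin{proof}
The ring $T/yT$ has length at most two. If it were a product of fields, then $y$ would generate the maximal ideal of each local factor of $R$. So it is local of length two, $T$ is local with residue field $\F_q$, and $[\m_T:yT]=q$.

Since $\m$ is not principal, $\m_T^2+gT$ has index at least $q^2$ in $\m_T$. It contains $y\m_T$, which has index $q^2$ by~\eqref{eq:2n}. Hence $g\in\m_T^2=y\m_T$. It follows that $T_1$ is a ring containing $T$ with index $q$, and that $g_1\in T_1$. As $T_1$ is a finite $T$-module, its maximal ideals lie over $\m_T$. Also $T_1/yT_1\cong\m_T/y\m_T$. So $(T_1,y,g_1)$ is a presentation, and $|R_1|=[\m_T^2:gT_1]=|R|q^{-3}q^{-1}$.

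An element $\alpha\in T[1/y]$ satisfies $\alpha\m_T\subseteq T$ if and only if $y\alpha$ lies in $T$ and annihilates $\m_T/yT$. This means $\alpha\in T_1$. Hence $\ann(\m)=gT_1/gT$ has $q$ elements, and $R$ is Frobenius. Its ideals have at most two generators by~\eqref{eq:2n} with $n=1$.
\end{proof}

Iterating the lemma gives presentations $(T_j,y,g_j)$ of rings $R_j$, where $T_0=T$ and $g=y^{2j}g_j$. We stop at the first index $\kappa$ for which $R_\kappa$ is a principal ideal ring, possibly zero. For a chain ring we simply set $\kappa=0$ and $R_0=R$.

To see which rings have a presentation, let $R$ be local with $e=\mu(\m)\geq2$. By Cohen's structure theorem~\cite[\S29]{matsumura},
\begin{equation}\label{eq:cohen}
R=P/\af,\qquad(P,\n)\text{ regular local of dimension }e,\qquad\af\subseteq\n^2 .
\end{equation}
If $R$ is Frobenius and $e=2$, then $\af$ is generated by a regular sequence $f,g$, by a theorem of Serre~\cite[Corollary 21.20]{eisenbud}.

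\begin{lemma}\label{lem:exist}
A local Frobenius ring with $e\geq2$ satisfies $(\dagger)$ if and only if $e=2$ and $\af\not\subseteq\n^3$. In that case it has a presentation.
\end{lemma}

\begin{proof}
If $e\geq3$ then $\mu(\m)\geq3$, and if $e=2$ and $\af\subseteq\n^3$ then $\mu(\m^2)=3$. Otherwise we may assume $f\notin\n^3$. Its initial form is a binary quadratic form, so one of the $q+1\geq3$ linear forms (up to scalars) does not divide it. Let $y\in\n$ lift such a form. Then $P/yP$ is a discrete valuation ring in which $f$ has valuation two, and $y$ is a prime element not dividing $f$. Since $y$ is nilpotent in $R$, the triple $(P/fP,y,g)$ is a presentation. Now apply Lemma~\ref{lem:blowup}.
\end{proof}

\begin{theorem}\label{thm:S}
If $R$ is a chain ring or has a presentation, then $S_R(n)=\Theta(n^\kappa|R|^{n^2/4})$. If $\kappa\geq1$, then the number of codes with $a(\code)=a$ and $b(\code)=b$ is
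\begin{equation}\label{eq:ab}
O\big(n^{\kappa-1}q^{-3(a-b)^2/4}|R|^{n^2/4}\big),
\end{equation}
uniformly in $a$ and $b$. In particular, $\kappa$ does not depend on the presentation.
\end{theorem}

\begin{proof}
We prove two statements by induction on $\kappa$. The first is that $F_n^R(\lambda)=O((n+1)^\kappa)$ uniformly in $\lambda$. The second is that at least $c(n+1)^\kappa|R|^{n^2/4}$ lattices are free $T$-modules of rank $n$, for some $c>0$. For $\kappa=0$ both follow from Proposition~\ref{prop:chain} and the graphs in~\eqref{eq:graphs}, which also settle the case of chain rings.

Let $\kappa\geq1$. The reduced codes of length $t$ are the lattices $L$ with $gT_1^t\subseteq L\subseteq yT_1^t$. To such an $L$ we attach
\begin{equation}\label{eq:Lprime}
L'=y^{-1}T_1L+g_1T_1^t,\qquad\text{so that}\qquad y^2L'=\m_TL+gT_1^t\subseteq L\subseteq yL' .
\end{equation}
This is the lattice of a code $\code_1$ over $R_1$. By~\eqref{eq:2n}, $yL'/y^2L'$ is a vector space of dimension $2t$ over $T/\m_T$, and $L$ is determined by $L'$ and the subspace $L/y^2L'$. If this subspace has dimension $t+r$, then $|L/gT^t|=q^{2t+r}|\code_1|$. Since $|R|=q^4|R_1|$, we obtain
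\[
H_t^R(\lambda)\leq F_t^{R_1}(\lambda)\,q^{-(t+\lambda)^2}\sum_{r\in\Z}K_q^{-1}q^{t^2-r^2+(2t+r)\lambda}
=O\big((t+1)^{\kappa-1}q^{-3\lambda^2/4}\big).
\]
Lemma~\ref{lem:split} now gives~\eqref{eq:ab}. Summing over $t$ and $b-a$ gives the first statement.

For the second statement, let $L'$ be a lattice over $T_1$ that is free of rank $t$. The $T$-span $L$ of a $T_1$-basis of $yL'$ is free, and $\m_TL=y^2L'\supseteq gT_1^t$. So $L$ is reduced, and~\eqref{eq:Lprime} sends it to $L'$. The module $yL'/y^2L'$ has at least $K_q^2q^{2t^2}$ ordered bases over $T_1/yT_1$. All of them lift to bases of $yL'$, and at most $q^{t^2}$ of them lie in a given $L/y^2L'$. Thus $L'$ yields at least $K_q^2q^{t^2}$ lattices $L$. By induction, at least $c'(t+1)^{\kappa-1}|R|^{t^2/4}$ reduced lattices are free, with $c'>0$.

In the proof of Lemma~\ref{lem:split}, the lattice of $\code$ has a filtration whose quotients are $gT^b$, the lattice of $\code_0$, and $T^a$. It is therefore free whenever the lattice of $\code_0$ is free. This holds for every flag, since $\GL_n(T)$ maps onto $\GL_n(R)$. Taking $a=b$ and summing over all $t\leq n$ with $t\equiv n\pmod2$ completes the induction.
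\end{proof}

\subsection{A lower bound for all other rings}

\begin{theorem}\label{thm:lower}
If $R$ does not satisfy $(\dagger)$, then
\[
\Num_n^R\geq|R|^{n^2/4}\,2^{\,n^2/16-O(n\log n)}.
\]
Consequently, $\log\Num_n^R\sim\frac{n^2}4\log|R|$ if and only if $R$ satisfies $(\dagger)$.
\end{theorem}

\begin{proof}
We have $S_R(n)/|\M_n|\leq\Num_n^R\leq S_R(n)$ and $|\M_n|=2^{O(n\log n)}$. So the second claim follows from the first and Theorem~\ref{thm:S}. By~\eqref{eq:graphs} and the multiplicativity and monotonicity of $S_R$, it suffices to prove
\begin{equation}\label{eq:goal}
S_R(4j)\geq K_q\,|R|^{4j^2}q^{j^2}
\end{equation}
for every local ring $R$ that fails $(\dagger)$.

\emph{Case 1: $R$ is not Frobenius.} The space $\ann(\m)R^{2j}$ has dimension at least $4j$, so it has at least $q^{3j^2}$ subspaces $W$ of dimension $j$. For each $W$ there are $|R|^{4j^2}q^{-2j^2}$ linear maps $R^{2j}\to R^{2j}/W$. The preimages of their graphs in $R^{4j}$ are distinct codes, which gives~\eqref{eq:goal}.

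From now on $R$ is Frobenius, so $R/\ann(\m^i)\cong\Hom(\m^i,R)$. For a submodule $A\subseteq R^{2j}$, the number of linear maps $A\to(R/\ann(\m^i))^{2j}$ is then $|A\otimes\m^i|^{2j}$. Taking graphs as before,
\begin{equation}\label{eq:tensorcount}
S_R(4j)\geq\sum_{A\subseteq R^{2j}}|A\otimes\m^i|^{2j}.
\end{equation}
We estimate tensor products using~\eqref{eq:cohen}. Suppose $\af\subseteq\n^{i+1}$, let $B$ be a module with $\n^iP^p\subseteq B\subseteq P^p$, and put $D=B/\af P^p$. Multiplication induces a surjection $D\otimes\m^i\to\n^iB/\af B$. The length of its kernel is at least the difference between the numbers of generators of the two sides. Hence
\begin{equation}\label{eq:tensor}
\len(D\otimes\m^i)\geq\len(P^p/\af B)-\len(P^p/\n^iB)+\mu(D)\mu(\m^i)-\mu(\n^iB).
\end{equation}

\emph{Case 2: $e\geq3$.} Take $i=p=1$ and $B=\n$. Krull's height theorem gives $\mu(\af)\geq e$, so
\[
\len(\m\otimes\m)\geq(\ell+e)-(1+e)+e^2-\binom{e+1}2\geq\ell+2 .
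\]
The term $A=\m R^{2j}$ of~\eqref{eq:tensorcount} already gives~\eqref{eq:goal}.

\emph{Case 3: $e=2$ and $\af\subseteq\n^3$.} By Lemma~\ref{lem:exist} this is the last case. Let $u,v$ generate $\n$. Take $i=p=2$, and let $B$ be generated by $\n^2P^2$ and the vector $(u,v)$. Then
\[
\len(P^2/\n^rB)=2\binom{r+3}2-(r+1),
\]
which equals $5,10,17,26$ for $r=0,1,2,3$. Thus $\mu(\n^2B)=9$, and $\mu(D)=5$ because $\af P^2\subseteq\n B$. The module $\af/\af^2$ is free of rank two over $R$, so $\af P^2/\af B\cong\af\otimes_P(P^2/B)$ has length $10$. Now~\eqref{eq:tensor} gives
\[
\len(D\otimes\m^2)\geq(2\ell+10)-17+5\cdot3-9=2\ell-1 .
\]
Let $A=h(D^{\oplus j})$, where $h\in\GL_{2j}(R)$ has columns $h_1,\dots,h_{2j}$. The image of $A$ in $(\m/\m^2)^{2j}$ has the ordered basis $(uh_{2r-1}+vh_{2r})_{r\leq j}$, and this basis determines $\bar h$. So there are at least $|\GL_{2j}(\F_q)|/|\GL_j(\F_q)|\geq K_qq^{3j^2}$ such modules $A$. Each contributes at least $q^{2j^2(2\ell-1)}$ to~\eqref{eq:tensorcount}, and~\eqref{eq:goal} follows.
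\end{proof}

\section{Asymptotics of $\Num_n^R$ and of the size distribution}\label{sec:N}

Let $R$ be a local ring satisfying $(\dagger)$. If $R$ is a chain ring, put $I=R$. Otherwise fix a presentation. Since $yT_{j+1}\subseteq T_j$ for $j<\kappa$, the module $y^\kappa T_\kappa$ is an ideal of $T$. It contains $g$, and we put
\[
I=y^\kappa T_\kappa/gT .
\]
The terms \emph{confined} and \emph{spread} now refer to this ideal. The next three lemmata supply what is needed to use Proposition~\ref{prop:aut}.

\begin{lemma}\label{lem:ideal}
The ideal $I$ is admissible and $|Z|=q^{3\kappa}$. If $\kappa\geq1$, then $J=gT_\kappa/gT$, and $R/I$ is a chain ring of order $q^\kappa$ whose maximal ideal is generated by $y$.
\end{lemma}

\begin{proof}
Let $\kappa\geq1$. From $[T_\kappa:T]=q^\kappa$ and $[T_\kappa:y^\kappa T_\kappa]=q^{2\kappa}$ we get $|R/I|=q^\kappa$. The ideal $gT_\kappa/gT$ annihilates $I$ and has $q^\kappa$ elements, so it is $J$. An element lies in $Z$ if and only if it maps $I$ into $J$. Hence $Z=y^\kappa g_\kappa T_\kappa/gT$, which gives $Z\subseteq I\neq R$, $ZI=J$ and $|Z|=q^{3\kappa}$.

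The module $N=T_\kappa/T$ has order $q^\kappa$, and $|N/yN|\leq q$ because $N/yN$ is a proper quotient of $T_\kappa/yT_\kappa$. Thus $y^{\kappa-1}N\neq0$, that is, $y^\kappa T_\kappa\not\subseteq yT$. As $[\m_T:yT]=q$, we conclude that $\m_T=yT+y^\kappa T_\kappa$.
\end{proof}

Call a family of codes \textbf{negligible} if, for some $c>0$, it has $O(|R|^{n^2/4}2^{-cn^2})$ members of length $n$. This notion is stable under small changes. For $\varepsilon>0$ small enough, the codes that contain a member of a given negligible family with index at most $2^{\varepsilon n}$ again form a negligible family, because each arises by adding at most $\varepsilon n$ generators. By duality, the same holds for the codes contained in a member with index at most $2^{\varepsilon n}$.

\begin{lemma}\label{lem:spread}
There is $\varepsilon>0$ such that, outside a negligible family, both $\code$ and $\code^\perp$ contain spread sequences of length $\lfloor\varepsilon n\rfloor$.
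\end{lemma}

\begin{proof}
Duality permutes the codes, so it is enough to treat $\code$. Suppose that a maximal spread sequence in $\code$ has fewer than $k$ terms, and let $\code'$ be its span. Every element of $\code/\code'$ is annihilated by some $r\notin J$. For one such $r$, the kernel of $r$ on $\code/\code'$ has index at most $|R|$, and then $|r\code|\leq|R|^k$. So the ideal $A=\ann(r)$ does not contain $I$, and $[\code:\code\cap AR^n]\leq|R|^k$. Since $R$ has finitely many ideals, it suffices to prove the following claim. For a chain ring, use the argument given for $\kappa=0$ directly in $R$.

\smallskip
\emph{Claim. Let $(T,y,g)$ be any presentation, and let $A$ be an ideal of $T$ not containing $y^\kappa T_\kappa$. Then, for some $\eta>0$, the lattices with $[L:L\cap AT^n]\leq2^{\eta n}$ form a negligible family.}
\smallskip

If $g\notin A$, the index is at least $2^n$ and there is nothing to prove. If $g\in A$, then by stability it suffices to show that the lattices inside $AT^n$ are negligible. We use induction on $\kappa$. For $\kappa=0$, the proper principal ideal $A/gT$ is isomorphic to a proper quotient of $R$. By Proposition~\ref{prop:chain} there are $O((|R|/2)^{n^2/4})$ such lattices.

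Let $\kappa\geq1$. The case $A=gT$ is trivial, so assume $gT_1\subseteq A\subseteq\m_T$. The codes in question have $a(\code)=0$. For any $\delta>0$, those with $b(\code)>\delta n$ are negligible by~\eqref{eq:ab}. Each of the others has index at most $q^{\delta n}$ in the reduced code $\code+\zeta R^n$. By stability, it remains to treat reduced lattices $L\subseteq AT^n$.

The ideal $A_1=\{\alpha\in T_1:y\alpha T_1\subseteq A\}$ of $T_1$ does not contain $y^{\kappa-1}T_\kappa$. By induction, for some $\eta'>0$ the lattices $L'$ with
\[
[L':L'\cap A_1T_1^n]\leq2^{2\eta'n}
\]
are negligible over $R_1$. Each has $O(q^{n^2})$ preimages under~\eqref{eq:Lprime}, so these preimages are negligible over $R$.

For any other $L'$, put $N=L'\cap y^{-1}AT^n$ and write $T_1=T+T\xi$. Then $L'\cap A_1T_1^n=\{v\in N:\xi v\in N\}$ has index at most $[L':N]^2$ in $L'$. Hence $[L':N]>2^{\eta'n}$. A preimage $L\subseteq AT^n$ satisfies $y^2L'\subseteq L\subseteq yN$, so it corresponds to a subspace of a space with fewer than $q^{2n}2^{-\eta'n}$ elements. There are $O(q^{n^2}2^{-cn^2})$ such subspaces, for some $c>0$. By Theorem~\ref{thm:S} there are $O(n^{\kappa-1}|R_1|^{n^2/4})$ choices of $L'$, and the claim follows.
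\end{proof}

\begin{lemma}\label{lem:confined}
There is an injection $\code\mapsto(W,\widetilde\code)$ from the confined codes of length $n$ to the pairs formed by a code of length $2n$ over $R/I$ and a code of length $n$ over $R_\kappa$. It satisfies $\rho(\code)=\rho(W)\rho(\widetilde\code)$, and its image contains a fraction $1-o(1)$ of all pairs.
\end{lemma}

\begin{proof}
The case $\kappa=0$ is trivial. For $\kappa\geq1$, the confined codes are the lattices with $gT_\kappa^n\subseteq L\subseteq y^\kappa T_\kappa^n$. Put
\[
\widetilde L=y^{-\kappa}T_\kappa L+g_\kappa T_\kappa^n,\qquad\widetilde\code=\widetilde L/g_\kappa T_\kappa^n .
\]
Since $y^\kappa T_\kappa\subseteq T$, we have $y^{2\kappa}\widetilde L\subseteq L\subseteq y^\kappa\widetilde L$. By~\eqref{eq:2n} and Lemma~\ref{lem:ideal}, the $R/I$-module $\widetilde L/y^\kappa\widetilde L$ has $2n$ generators and $q^{2\kappa n}$ elements, so it is free of rank $2n$. Fix a basis of it for every lattice $\widetilde L$ over $T_\kappa$, and set $W=y^{-\kappa}L/y^\kappa\widetilde L$. This defines an injection. Moreover $|\code|=q^{\kappa n}|W||\widetilde\code|$, which is the identity for $\rho$.

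Conversely, every pair $(W,\widetilde\code)$ defines a confined lattice $L$ between $y^{2\kappa}\widetilde L$ and $y^\kappa\widetilde L$. The pair is the image of $L$ unless $y^{-\kappa}L$ lies in a maximal $T_\kappa$-submodule of $\widetilde L$ containing $g_\kappa T_\kappa^n$. Every such submodule contains $y\widetilde L$.

Choose the pair uniformly. By Proposition~\ref{prop:chain}, with probability $1-o(1)$ each local component of $\widetilde\code$ has at most $2n/3$ generators, and the image $\overline W$ of $W$ in $\widetilde L/y\widetilde L$ has dimension at least $5n/6$. Given its dimension, $\overline W$ is a uniform subspace. A local factor of $R_\kappa$ with residue field of order $q'$ gives at most $(q')^{2n/3}$ maximal submodules, each of index $q'$. Each contains $\overline W$ with probability at most $(q')^{-5n/6}$. A union bound finishes the proof.
\end{proof}

We can now prove the main result.

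\begin{theorem}\label{thm:main}
Let $R$ be a local ring satisfying $(\dagger)$. Then
\begin{equation}\label{eq:main}
\Num_n^R\sim q^{3\kappa(n-1)}\,\frac{S_{R/I}(2n)\,S_{R_\kappa}(n)}{n!\,|R^*|^{n-1}}
\sim d_n\,q^{3\kappa(n-1)}\,\frac{|R|^{n^2/4}}{n!\,|R^*|^{n-1}} .
\end{equation}
Here $d_n$ is the product of $\vartheta_{q,\kappa}(0)/K_q$, omitted when $\kappa=0$, and of one factor $\vartheta_{q',\ell'}(n)/K_{q'}$ for each local factor of $R_\kappa$ with residue field $\F_{q'}$ and length $\ell'$.

The relative size of a uniform equivalence class is at total variation distance $o(1)$ from $\rho(W)\rho(\widetilde\code)$, where $W\subseteq(R/I)^{2n}$ and $\widetilde\code\subseteq R_\kappa^n$ are independent uniform codes. In particular, it converges in distribution along each parity of $n$.

For any ring $R$ satisfying $(\dagger)$, with local factors $R^{(i)}$, we have $n!\,\Num^R_n\sim\prod_i\big(n!\,\Num_n^{R^{(i)}}\big)$.
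\end{theorem}

\begin{proof}
Let $R$ be local, and let $\mathcal F$ be any $\GL_n(R)$-invariant family of codes of length $n$. Then
\[
\sum_{\code\in\mathcal F}|\Aut(\code)|=\sum_{\code\in\mathcal F}\E\,|\Aut(h\code)| .
\]
The negligible family of Lemma~\ref{lem:spread} contributes $o(|R|^{n^2/4})$ to the right-hand side, because $|\M_n|=2^{O(n\log n)}$. To all other codes we apply Proposition~\ref{prop:aut}. By Theorem~\ref{thm:S}, the error terms add up to $O(|\Delta|2^{-cn}n^\kappa|R|^{n^2/4})$. Hence, uniformly in $\mathcal F$,
\begin{equation}\label{eq:sumaut}
\sum_{\code\in\mathcal F}|\Aut(\code)|=|\Delta|\Big(\big|\{\code\in\mathcal F:\code\text{ confined}\}\big|+o\big(|R|^{n^2/4}\big)\Big).
\end{equation}
We have $|\Delta|=|R^*|q^{3\kappa(n-1)}$. By Lemma~\ref{lem:confined} and Proposition~\ref{prop:chain}, the number of confined codes is asymptotic to $S_{R/I}(2n)S_{R_\kappa}(n)\sim d_n|R|^{n^2/4}$. Now~\eqref{eq:burnside} gives~\eqref{eq:main}. Taking for $\mathcal F$ the codes whose relative size lies in an arbitrary set gives the second claim.

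For a product of local rings, $\Aut(\code)$ embeds in the product of the automorphism groups of the components of $\code$. If all components are confined, it contains the product of their groups $\Delta$. By~\eqref{eq:sumaut}, the resulting upper and lower bounds on $\sum_\code|\Aut(\code)|$ agree asymptotically.
\end{proof}

\begin{example}
Let $R=\F_q[u,v]/(u^2,v^s)$. Take $T=\F_q[[v]][u]/(u^2)$, $y=v$ and $g=v^s$. Then $T_j=T[u/v^j]$ and $R_j\cong\F_q[u,v]/(u^2,v^{s-2j})$, so $\kappa=\lfloor s/2\rfloor$. Every value of $\kappa$ therefore occurs. For $s=2\kappa\geq2$ we get
\[
\Num_n^R\sim\frac{\vartheta_{q,\kappa}(0)}{K_q}\cdot\frac{q^{\kappa n^2}}{n!\,(q^\kappa-q^{\kappa-1})^{n-1}} .
\]
\end{example}

\begin{example}\label{ex:16}
Let $R$ be a local Frobenius ring with $\ell=4$ that is not a chain ring, such as $\Z_4[u]/(u^2)$ or $\F_2[u,v]/(u^2,v^2)$. Then $\mu(\m)=2$ and $\m^2=\zeta R$. So $(\dagger)$ holds, $\kappa=1$ and $R_1=0$. For fixed $x\in\Z$, Theorem~\ref{thm:main} shows that the number of \emph{classes} of codes of size $q^{2n+x}$ is asymptotic to
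\[
\frac{q^{n^2-x^2}}{K_q\,n!\,(q-1)^{n-1}} .
\]
Among classes, $x$ thus follows the $\theta_3$ law with nome $1/q$, for both parities of $n$.

The reduced codes of length $t$ correspond to the subspaces of $\F_q^{2t}$. In Lemma~\ref{lem:split}, fix $\beta=b-a$ and consider the subspaces of dimension $t+r$. They give codes with $x=r-2\beta$. The number of these codes is $q^{n^2-(r^2-r\beta+\beta^2)}$ times a bounded factor, which tends to $K_q^{-3}$ as $a,t,b\to\infty$. There are about $n/2$ values of $t$ for each $\beta$, and $r^2-r\beta+\beta^2=(x^2+3r^2)/4$. By dominated convergence, the number of \emph{codes} of size $q^{2n+x}$ is asymptotic to
\[
\frac{n\,q^{n^2-x^2/4}}{2K_q^3}\times\begin{cases}\theta_3(q^{-3})&\text{if $x$ is even,}\\\theta_2(q^{-3})&\text{if $x$ is odd.}\end{cases}
\]
The two limit laws differ, whereas over a field they coincide~\cite[Proposition 3.1]{dgr}.
\end{example}

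\begin{corollary}\label{cor:hou}
A Frobenius ring satisfies~\eqref{eq:hou} if and only if it is a principal ideal ring. For every other Frobenius ring, the left-hand side of~\eqref{eq:hou} is at least $2^{n-2}$ times the right-hand side for infinitely many $n$.
\end{corollary}

\begin{proof}
For principal ideal rings, apply Theorem~\ref{thm:main} with $\kappa=0$ in each factor. For the converse, note that diagonal automorphisms of the components of a code combine to automorphisms of the code. So it suffices to show, for a local non-principal $R$, that the mean number of diagonal automorphisms is at least $2^{n-2}|R^*|$ infinitely often.

Under $(\dagger)$, a fraction $\Theta(n^{-\kappa})$ of the codes is fixed by $\Delta$, and $|\Delta|\geq8^{n-1}|R^*|$. If $(\dagger)$ fails, then $F_n^R(0)$ grows faster than exponentially by~\eqref{eq:goal}. So $F_n^R(0)\geq8F_{n-2}^R(0)$ for infinitely many $n$. In Lemma~\ref{lem:split}, the term for $(a,t,b)$ with $a,b\geq1$ is at most four times the term for $(a-1,t,b-1)$. For these $n$, at least half of the codes therefore have $a(\code)=0$ or $b(\code)=0$. Such a code lies in $\m R^n$ or contains $\zeta R^n$. It is fixed by all $|R^*|q^{n-1}$ matrices $u(1+\diag(z))$ with $u\in R^*$ and $z\in\zeta R^n$.
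\end{proof}

\begin{remark}
We do not determine the growth of $\Num_n^R$ when $(\dagger)$ fails, and we do not claim that the constant $1/16$ in Theorem~\ref{thm:lower} is optimal. We also leave open whether~\eqref{eq:hou} can hold for a ring that is not Frobenius.
\end{remark}

\paragraph{Rigid codes and rigid classes.}
Wild~\cite{wild} pointed out that~\eqref{eq:hou} cannot be deduced from the rigidity of almost all codes, because rare codes with large automorphism groups might make up most of the classes. Over fields this does not happen. Over the rings studied here it does.

\begin{corollary}
Let $R$ be a local ring that satisfies $(\dagger)$ and is not a chain ring. Then the proportion of rigid codes of length $n$ tends to $1$, while the proportion of equivalence classes that consist of rigid codes is $\Theta(n^\kappa q^{-3\kappa n})$.
\end{corollary}

\begin{proof}
Fix $\varepsilon>0$. By Theorem~\ref{thm:S}, the codes with $\min\{a(\code),b(\code)\}<\varepsilon n$ make up a fraction $O(\varepsilon+1/n)$ of all codes. To the other codes we apply Proposition~\ref{prop:aut} with the admissible ideal $R$, for which vectors independent modulo $\m$ form a spread sequence. Their mean number of automorphisms is $(1+o(1))|R^*|$, so almost all of them are rigid. Letting $\varepsilon\to0$ proves the first claim.

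The class of a rigid code has $n!\,|R^*|^{n-1}$ elements. Hence the number of such classes is asymptotic to $S_R(n)/(n!\,|R^*|^{n-1})$, and the second claim follows from Theorems~\ref{thm:S} and~\ref{thm:main}.
\end{proof}

\end{document}
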